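\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,hyperref}
\usepackage[mathscr]{eucal}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\bk}{\mathbf k}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathscr D}
\newcommand{\sy}{\mathsf s}
\newcommand{\hh}{\mathsf h}
\newcommand{\TT}{\mathsf T}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[Bulk and edge fluctuations]{Bulk and edge fluctuations of determinantal point processes associated with the Bochner--Schr\"odinger operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $H_p=\frac1p\Delta^{L^p}+V$ be the Bochner--Schr\"odinger operator with uniformly non-degenerate magnetic field on a $2n$-dimensional manifold of bounded geometry. We study compactly supported $C^1$ linear statistics of the determinantal process given by its spectral projection on a bounded interval, whose endpoints need not lie in spectral gaps. For $n\ge2$, every interval, and test functions that are not locally constant on the droplet, we prove a central limit theorem with rate $p^{-(n-1)/2}$. Their variance has order $p^{n-1}$ if the endpoints are regular, as almost all energies are on a compact manifold. Suppose in addition that each component of the edge is free either of crossings of Landau levels or of resonances of order at most four. Then the leading coefficient is a Dirichlet integral plus $H^{1/2}$ energies along the Hamiltonian flows of the Landau levels, up to a non-negative defect which is controlled by closed orbits and vanishes on average over the endpoints. For $n=1$ and regular endpoints, every limit law is that of a Gaussian plus an independent discrete variable, and the latter is absent for almost all such intervals.
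\end{abstract}

\maketitle

\section{Introduction}
\subsection{General setting}
Throughout, $(X,g)$ is a Riemannian manifold of bounded geometry and dimension $2n$, $L$ is a Hermitian line bundle with a Hermitian connection of curvature $R^L$, and $V$ is a real function. Both $R^L$ and $V$ are bounded with all their derivatives. The Bochner--Schr\"odinger operator is the self-adjoint operator
\[
H_p=\frac1p(\nabla^{L^p})^*\nabla^{L^p}+V\quad\text{in }L^2(X,L^p).
\]
Write the magnetic field $\mathbf B=iR^L$ as $\mathbf B_x(u,v)=g(B_xu,v)$, and take an orthonormal basis of $T_xX$ with
\[
B_xe_{2m-1}=a_m(x)e_{2m},\quad B_xe_{2m}=-a_m(x)e_{2m-1},\quad 0\le a_1\le\dots\le a_n .
\]
We assume $\inf_Xa_1>0$ and put $\Omega=\mathbf B^n/n!$. The Hamiltonian vector field $\xi_f$ of a function $f$ is defined by $\mathbf B(\cdot,\xi_f)=df$. The local Landau levels are
\[
\Lambda_\bk(x)=\sum_{m=1}^n(2k_m+1)a_m(x)+V(x),\qquad \bk\in\ZZ_+^n .
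\]
Let $\Sigma_x$ be the set of their values at $x$, and $\Sigma$ the closure of $\bigcup_x\Sigma_x$.

Fix a bounded interval $I=(\alpha,\beta)$. A \emph{Fermi sequence} for $I$ is a sequence of orthogonal projections $P_p$ commuting with $H_p$ such that
\[
1_{(\alpha_p,\beta_p)}(H_p)\le P_p\le 1_{[\alpha_p,\beta_p]}(H_p),\qquad \alpha_p\to\alpha,\quad\beta_p\to\beta .
\]
The main example is $P_p=1_I(H_p)$; moving endpoints also allow one to prescribe the number of particles. We denote by $\cN_p[f]$ the linear statistic of $f$ for the determinantal point process with kernel $P_p$.

When $\alpha,\beta\notin\Sigma$, Kordyukov \cite[Theorem 1.2]{Kor26} proved that
\begin{equation}\label{e:Kor}
p^{1-n}\,\mathbb V[\cN_p[f]]\to\frac1{2(2\pi)^n}\int_X|df|_I^2\,\Omega,\qquad f\in C^1_c(X,\RR),
\end{equation}
with $|df|_I^2$ as in \eqref{e:dfI} below, and deduced a central limit theorem for compact $X$. He left open the case of endpoints in $\Sigma$, in which the droplet has an edge. That case is our subject. Note that $\Sigma$ may be a half-line, and then \eqref{e:Kor} applies to no non-trivial interval.

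\subsection{Statement of the main results}
The \emph{droplet} is the open set $D_I=\{x:\Sigma_x\cap I\ne\emptyset\}$. With $\mathbf 1_m$ the $m$th basis vector of $\ZZ^n$, set
\begin{gather}
\kappa_m(x)=\sum_{\bk\in\ZZ_+^n}(k_m+1)\bigl(1_I(\Lambda_{\bk+\mathbf 1_m}(x))-1_I(\Lambda_\bk(x))\bigr)^2,\notag\\
|df(x)|_I^2=\sum_{m=1}^n\frac{\kappa_m(x)}{a_m(x)}\bigl(df(e_{2m-1})^2+df(e_{2m})^2\bigr).\label{e:dfI}
\end{gather}
For $E\in\RR$ let $\mathcal K_E(x)=\{\bk:\Lambda_\bk(x)=E\}$. The \emph{edge} at energy $E$ is $\Gamma_E=\{x:\mathcal K_E(x)\neq\emptyset\}$. We call $E$ \emph{regular} if:
\begin{itemize}
\item[(R1)] $\operatorname{dist}(E,\Sigma_x)$ is bounded away from $0$ outside a compact set;
\item[(R2)] at each $x\in\Gamma_E$ there is a direction in which all the $\Lambda_\bk$ with $\bk\in\mathcal K_E(x)$ have positive one-sided derivative.
\end{itemize}

\begin{prop}\label{p:sard}
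The regular energies form an open subset of full measure of the set of energies satisfying {\rm(R1)}. The latter set is $\RR$ if $X$ is compact.
\end{prop}

A regular energy $E$ is \emph{tame} if each connected component $\Gamma$ of $\Gamma_E$ satisfies at least one of the following conditions:
\begin{itemize}
\item[(T1)] for every $x\in\Gamma$, the functions $\Lambda_\bk$, $\bk\in\mathcal K_E(x)$, coincide near $x$;
\item[(T2)] $\sum_jm_ja_j\ne0$ everywhere on $\Gamma$, for all $m\in\ZZ^n$ with $0<\sum_j|m_j|\le4$.
\end{itemize}
Condition (T1) allows multiple levels and (T2) allows crossing levels. Energies outside $\Sigma$ are tame. All regular energies are tame if $n=1$ or if the $a_m$ are constant.

For tame $E$, each $\Lambda_\bk$ is smooth and has no critical point near $\{\Lambda_\bk=E\}$ (see \S\ref{s:slow}). The compact manifold $Y_E=\bigsqcup_\bk\{\Lambda_\bk=E\}$ carries the vector field $\xi$ equal to $\xi_{\Lambda_\bk}$ on the $\bk$th sheet, its flow $\Phi_t$, and the invariant measure $\mu$ equal to $\Omega/d\Lambda_\bk$ on that sheet. Let $\mathrm{Per}_E\subset Y_E$ be the union of the closed orbits, and $\bar f(y)$ the time average of $f$ over the orbit of $y\in\mathrm{Per}_E$. Define
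\begin{gather}
\mathcal E_E(f)=\frac1{2\pi}\int_\RR\int_{Y_E}\frac{(f\circ\Phi_t-f)^2}{t^2}\,d\mu\,dt,\qquad
\mathcal R_E(f)=\min_{c\in\RR}\int_{\mathrm{Per}_E}(\bar f-c)^2d\mu,\notag\\
\sigma_I^2(f)=\frac1{2(2\pi)^n}\Bigl(\int_X|df|_I^2\,\Omega+\mathcal E_\alpha(f)+\mathcal E_\beta(f)\Bigr).\label{e:sigma}
\end{gather}

\begin{thm}\label{t:var}
Let $P_p$ be a Fermi sequence for $I$, let $f\in C_c^1(X,\RR)$, and put $v_p(f)=p^{1-n}\mathbb V[\cN_p[f]]$.
\begin{enumerate}
\item[(a)] If $df\not\equiv0$ on $D_I$, then $\liminf v_p(f)>0$.
\item[(b)] If $\alpha,\beta$ are regular, then $v_p(f)\le C\|f\|_{C^1}^2$ for large $p$, uniformly for $f$ supported in a fixed compact set.
\item[(c)] If $\alpha,\beta$ are tame, then, with $C$ independent of $f$,
\[
\sigma_I^2(f)\le\liminf v_p(f)\le\limsup v_p(f)\le\sigma_I^2(f)+C\bigl(\mathcal R_\alpha(f)+\mathcal R_\beta(f)\bigr).
\]
In particular $v_p(f)\to\sigma_I^2(f)$ if $\mathrm{Per}_\alpha$ and $\mathrm{Per}_\beta$ have measure zero.
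\item[(d)] If $P_p=1_I(H_p)$ and $\mathcal C$ is a compact set of pairs $\alpha<\beta$ of tame energies, then, with no assumption on closed orbits,
\[
\iint_{\mathcal C}|v_p(f)-\sigma_I^2(f)|\,d\alpha\,d\beta\to0 .
\]
\end{enumerate}
\end{thm}

\begin{thm}[Central limit theorem]\label{t:clt}
Let $n\ge2$, let $P_p$ be a Fermi sequence for any bounded interval $I$, and let $f\in C^1_c(X,\RR)$ with $df\not\equiv0$ on $D_I$. Then the Kolmogorov distance between $N(0,1)$ and the law of
\[
\frac{\cN_p[f]-\mathbb E[\cN_p[f]]}{\mathbb V[\cN_p[f]]^{1/2}}
\]
is $O(p^{-(n-1)/2})$.
\end{thm}

If $n=1$ and $E$ is regular, then $\Gamma_E=Y_E$ is a finite union of closed orbits $\gamma$. We write $\bar f_\gamma$ for the value of $\bar f$ on $\gamma$.

\begin{thm}[Limit laws on surfaces]\label{t:surf}
Let $n=1$, let $\alpha,\beta$ be regular, and let $P_p$ be a Fermi sequence for $I$. Every subsequence has a further subsequence along which, for all $f\in C^1_c(X,\RR)$,
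\[
\cN_p[f]-\mathbb E[\cN_p[f]]\ \longrightarrow\ G+\sum_{E=\alpha,\beta}\ \sum_{\gamma\subset\Gamma_E}\bar f_\gamma\,(\mathbf n^E_\gamma-\mathbb E\mathbf n^E_\gamma)
\]
in distribution. Here $G\sim N(0,\sigma_I^2(f))$, the $\mathbf n_\gamma^E\in\{0,1\}$ are the occupation numbers of a determinantal process on the set of orbits in $\Gamma_E$ whose kernel is an orthogonal projection, and $G,\mathbf n^\alpha,\mathbf n^\beta$ are independent. The whole sequence converges to $N(0,\sigma_I^2(f))$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\mathcal R_\alpha(f)=\mathcal R_\beta(f)=0$, for instance if each edge is empty or connected;
\item[(ii)] $P_p=1_I(H_p)$ and $\alpha,\beta$ avoid a certain null set, independent of $f$.
\end{enumerate}
\end{thm}

Section~\ref{s5} gives a Fermi sequence for which the discrete term, and hence the defect in Theorem~\ref{t:var}(c), is non-zero.

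\subsection{Discussion and related works}
Formula \eqref{e:Kor} extends a theorem of Berman \cite{Berman} on Bergman kernels, and its application to Monte Carlo integration in \cite{Kor26b} keeps the gap assumption. It is the case $\Gamma_\alpha=\Gamma_\beta=\emptyset$ of Theorem~\ref{t:var}(c). The central limit theorem of \cite{Kor26} rests on Soshnikov's criterion \cite{Sosh02}, which needs $n\geq2$. Theorem~\ref{t:surf}(i) supplies the case $n=1$.

An $H^{1/2}$ edge term was established by Rider and Vir\'ag \cite{RV} for the Ginibre ensemble, and by Haimi and Wennman \cite{HW} for its polyanalytic versions. The results closest to ours are the following two, both within a single Landau level. Deleporte and Lambert \cite{DL25} treat spectral projections of Berezin--Toeplitz operators on $\mathbb C$ with a connected edge. They find an $H^{1/2}$ energy along the Hamiltonian flow (see \cite{MOLES} for a physical derivation), and they expect that several edge components generically do not resonate. Ioos \cite{Ioos} treats K\"ahler manifolds of any dimension when the edge is a level set of the moment map of a circle action.

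We assume neither a complex structure nor a symmetry, and an endpoint may cut several Landau levels, which may be multiple or cross. Our operators differ from those of \cite{DL25,Ioos}, so those theorems are not special cases of ours. We do not identify the leading coefficient of the variance at energies that are not tame.

Limits that are sums of a Gaussian and a discrete variable are known for multi-cut $\beta$-ensembles \cite{BG,Shch}. Generic Gaussianity for one-dimensional fermions in several wells is proved in \cite{DL23}.

The proofs use no asymptotics of the kernel of $P_p$ near the edge. We split multiplication by $f$ into the Kostant--Souriau operator $Q_f$, which commutes with $H_p$ up to $O(p^{-1})$, and a remainder of size $p^{-1/2}$. The remainder gives the bulk term. The operator $Q_f$ contributes only through eigenvalues at distance $O(p^{-1})$ from the endpoints and gives the edge term. We compute this term without knowing the eigenvalues: since $f$ is real, its spectral measure under the flow is symmetric, and this allows us to smooth the sharp spectral cut-off.

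Several tools are adapted from earlier work. Lemma~\ref{l:calc} is a leading-order form of the calculi in \cite{Charles,Kor23}, and Lemma~\ref{l:window}(a) is in \cite{Kor25}. Condition (R2) is a microhyperbolicity condition in the sense of Ivrii. His work \cite{Ivrii} contains sharp eigenvalue estimates of the type of Proposition~\ref{p:count} and shows the role of low-order resonances. Our treatment of closed orbits follows the idea of Duistermaat and Guillemin \cite{DG}. Cumulant bounds by commutators and the passage to a limit operator are used by Breuer and Duits \cite{BD}. The cancellation of bulk cumulants goes back to \cite{RV}, and we evaluate the limiting determinant by Widom's method \cite{Widom}.

Section~\ref{s2} collects the facts on determinantal processes, and Section~\ref{s3} contains the spectral analysis. The theorems are proved in Section~\ref{s4}. Section~\ref{s5} is devoted to examples.

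\section{Determinantal point processes}\label{s2}
We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and trace norms. An orthogonal projection $P$ of locally trace class defines a determinantal process, and for real bounded $f$ with compact support
\[
\mathbb E\,e^{t\cN[f]}=\det\bigl(1+P(e^{tf}-1)P\bigr);
\]
see \cite{Sosh00}, and \cite{Berman} for line bundles. The projections $P_p$ are of locally trace class by \eqref{e:ell} below.

Put $\hh_f=(1-P)fP$. Removing the inner projections one at a time gives, for real $f_j$,
\begin{align}
\Upsilon(f_1,\dots,f_\ell)&:=\Tr(Pf_1Pf_2\cdots Pf_\ell P-Pf_1\cdots f_\ell P)\notag\\
&=-\sum_{j=1}^{\ell-1}\Tr\bigl(\hh_{f_1\cdots f_j}^*\hh_{f_{j+1}}\,f_{j+2}P\cdots f_\ell P\bigr).\label{e:tele}
\end{align}
Expand the logarithm of the determinant, and also $tf=\log(1+(e^{tf}-1))$. For small $t$ we get $\log\mathbb Ee^{t(\cN[f]-\mathbb E\cN[f])}=\sum_{m\ge2}c_mt^m$, where
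\begin{equation}\label{e:cum}
c_m=\sum_{\ell=2}^m\frac{(-1)^{\ell-1}}{\ell}\sum_{\substack{m_1+\dots+m_\ell=m\\ m_j\ge1}}\frac{\Upsilon(f^{m_1},\dots,f^{m_\ell})}{m_1!\cdots m_\ell!}.
\end{equation}
In particular $\mathbb V:=\mathbb V[\cN[f]]=\|\hh_f\|_2^2=\frac12\|[P,f]\|_2^2$.

\begin{prop}\label{p:BE}
If $\mathbb V>0$, the Kolmogorov distance between $N(0,1)$ and the law of $(\cN[f]-\mathbb E\cN[f])/\sqrt{\mathbb V}$ is at most $C\|f\|_\infty/\sqrt{\mathbb V}$, with $C$ an absolute constant.
\end{prop}

\begin{proof}
The Leibniz rule for $[P,f^r]$ gives $\|\hh_{f^r}\|_2\le r\|f\|_\infty^{r-1}\sqrt{\mathbb V}$. Hence $|c_m|\le2^mm^2\|f\|_\infty^{m-2}\mathbb V$. With $\lambda=\|f\|_\infty/\sqrt{\mathbb V}$, the characteristic function $\varphi$ of the normalized statistic therefore satisfies $|\log\varphi(t)+t^2/2|\le C\lambda|t|^3$ for $|t|\le c/\lambda$. Esseen's smoothing inequality concludes the proof.
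\end{proof}

\section{Asymptotic behavior of the spectral projections}\label{s3}
From now on $H=H_p$, $\epsilon=p^{-1/2}$, and $S=H+C_0$ with $C_0=1+\sup|V|$.

\subsection{Symbols}
For a vector field $v$ let $\pi_v=-i\epsilon\nabla^{L^p}_v$. For a function $b$,
\begin{equation}\label{e:ccr}
[\pi_v,b]=-i\epsilon\,vb,\qquad[\pi_v,\pi_{v'}]=i\mathbf B(v,v')-i\epsilon\pi_{[v,v']}.
\end{equation}
Let $\cD_c$ be the $*$-algebra of finite sums of terms $\epsilon^rb\,\pi_{v_1}\cdots\pi_{v_m}$, with integers $r,m\geq0$ and $b\in C_c^\infty(X)$. Let $\cD=\mathbb C+\cD_c$. The \emph{symbol} $\sy_x(A)$ of $A\in\cD$ is obtained by setting $\epsilon=0$, freezing the coefficients at $x$, and replacing $\pi_v$ by the generator $\hat v$ of the Weyl algebra with relations $[\hat v,\hat v']=i\mathbf B_x(v,v')$. In a Darboux chart, $A$ has a unique expression $\sum\epsilon^rb_{r,\gamma}\pi^\gamma$ in ordered monomials of the $\pi_{\partial_j}$. Thus $\sy$ is a well-defined $*$-homomorphism with kernel $\epsilon\cD_c$.

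We let the Weyl algebra act in its Fock space $\mathcal F_x$, which has an orthonormal basis $|\bk\rangle$, annihilation operators $(\hat e_{2m-1}+i\hat e_{2m})/\sqrt{2a_m}$ and number operators $N_m$. The symbol of $H$ is
\[
\cH_x=\sum_ma_m(x)(2N_m+1)+V(x),\qquad\cH_x|\bk\rangle=\Lambda_\bk(x)|\bk\rangle .
\]
The operator $\hat v$ connects $|\bk\rangle$ only to the vectors $|\bk\pm\mathbf 1_m\rangle$, and
\begin{equation}\label{e:ladder}
|\langle\bk+\mathbf 1_m|\hat v|\bk\rangle|^2=\tfrac12a_m(k_m+1)(v_{2m-1}^2+v_{2m}^2),\qquad v=\textstyle\sum v_je_j.
\end{equation}
A Darboux chart identifies the spaces $\mathcal F_x$, and $\cH_x$ becomes a smooth family of operators with a fixed domain.

A \emph{word} is a product of elements of $\cD_c$ and of at least one factor $\varphi(H)$ with $\varphi\in C_c(\RR)$. It is \emph{local} if it has a factor from $\cD_c$. Its symbol is the product of the symbols of its factors, with $\sy_x(\varphi(H))=\varphi(\cH_x)$.

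\begin{lem}\label{l:calc}
{\rm(a)} For a finite sum $T$ of words, $\limsup\|T\|\le\sup_x\|\sy_x(T)\|$.

{\rm(b)} For finite sums $T,T'$ of local words,
\[
p^{-n}\Tr(T'^*T)\to(2\pi)^{-n}\int_X\tr\bigl(\sy_x(T')^*\sy_x(T)\bigr)\,\Omega .
\]

{\rm(c)} If $\Gamma_\alpha\cup\Gamma_\beta$ has volume zero, then in {\rm(b)} any factor $\varphi(H)$ may be replaced by $P_p$, with symbol $1_I(\cH_x)$.
\end{lem}

\begin{proof}
The operator $H-V$ is the Bochner Laplacian of $L^p$ on $(X,pg)$, and these data have bounded geometry uniformly in $p$. Elliptic estimates and the Sobolev embedding give, for $A\in\cD_c$ and $N$ large,
\begin{equation}\label{e:ell}
\|AS^{-N}\|\le C,\qquad\|AS^{-N}\|_2\le Cp^{n/2}.
\end{equation}
So $\|T\|$ for a word, and $p^{-n/2}\|T\|_2$ for a local word, are bounded by $C\prod_j\sup_\lambda(1+|\lambda|)^{2N}|\varphi_j(\lambda)|$. Similar bounds hold for the symbols. By density, it is enough to prove (a) and (b) with functions
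\[
\varphi(\lambda)=\int\phi(t)\cos\bigl(t\sqrt{\lambda+C_0}\bigr)\,dt,\qquad\phi\in C_c^\infty(\RR).
\]

Measure distances and volumes in the metric $pg$. By finite propagation speed, $T$ now has a kernel that is uniformly bounded with all derivatives and supported at bounded distance from the diagonal. Use normal coordinates and the radial gauge at $x$. On bounded sets, the coefficients of $H$ and of the differential factors differ from those of the constant-field model on $T_xX$ by $O(\epsilon)$ in $C^\infty$, uniformly in $x$. By Duhamel's formula and the energy estimate for the wave equation, the kernel of $T$ differs on bounded sets from that of the model word $T^{(x)}$ by $o(1)$, uniformly in $x$.

Under the Stone--von Neumann decomposition $L^2(T_xX)=\mathcal F_x\otimes L^2(\RR^n)$ we have $T^{(x)}=\sy_x(T)\otimes1$. Each Landau level has density $(2\pi)^{-n}a_1\cdots a_n$, so
\[
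\int|T^{(x)}(Z,0)|^2dZ=(2\pi)^{-n}a_1\cdots a_n\|\sy_x(T)\|_2^2 .
\]
Integration in $x$ and polarization give (b).

For (a), take a partition $\sum\zeta_l^2=1$ subordinate to balls of radius $R$ with bounded overlap, with $|d\zeta_l|\le C/R$. The kernel of $T-\sum\zeta_lT\zeta_l$ is $\frac12\sum_l(\zeta_l(x)-\zeta_l(x'))^2T(x,x')$, so this operator has norm $O(R^{-2})$. The norm of $\sum\zeta_lT\zeta_l$ is at most the supremum of the norms of the compressions of $T$ to the balls, which is at most $\sup_x\|\sy_x(T)\|+o(1)$. Now let $R\to\infty$.

For (c), let $\varphi\in C_c(\RR,[0,1])$ agree with $1_I$ outside small neighborhoods of $\alpha,\beta$, and let $\chi$ be a cut-off equal to $1$ on these neighborhoods. For large $p$ we have $P_p-\varphi(H)=\chi(H)(P_p-\varphi(H))$. In a local word containing this factor, $\chi(H)$ can be moved next to a factor $A\in\cD_c$. By (b), the limits of $p^{-n/2}\|S^NA\chi(H)\|_2$ and $p^{-n/2}\|\chi(H)AS^N\|_2$ tend to zero as $\operatorname{supp}\chi$ shrinks to $\{\alpha,\beta\}$. Thus (c) follows from (b).
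\end{proof}

Let $E$ satisfy (R1). Put $\Pi_x=1_{\{E\}}(\cH_x)$ and $\Theta_\delta=1_{[E-\delta,E+\delta]}(H)$.

\begin{lem}\label{l:window}
{\rm(a)} For small $\delta$ and large $p$, $\operatorname{rank}\Theta_\delta\le Cp^n$.

{\rm(b)} For $A\in\cD$, $\lim_{\delta\to0}\limsup_p\|\Theta_\delta A\Theta_\delta\|\le\sup_x\|\Pi_x\sy_x(A)\Pi_x\|$.

{\rm(c)} If $\psi_p$ are unit eigensections with eigenvalues $\lambda_p\to E$ and $b\in C_c^\infty(X\setminus\Gamma_E)$, then $\|b\psi_p\|=O(p^{-\infty})$.
\end{lem}

\begin{proof}
Let $\chi_\delta\in C_c(\RR)$ equal $1$ on $[E-\delta,E+\delta]$ and decrease to $1_{\{E\}}$ as $\delta\to0$. For small $\delta$, $\chi_\delta(\cH_x)$ vanishes outside a fixed compact set. If $\zeta\in C_c^\infty(X)$ equals $1$ on that set, Lemma~\ref{l:calc}(a) gives $\|(1-\zeta)\chi_\delta(H)\|\to0$. Hence $\operatorname{rank}\Theta_\delta\le4\|\zeta\Theta_\delta\|_2^2\le Cp^n$.

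The continuous functions $\|\chi_\delta(\cH_x)\sy_x(A)\chi_\delta(\cH_x)\|$ decrease to $\|\Pi_x\sy_x(A)\Pi_x\|$ on a compact set, so their maxima converge to the maximum of the limit. This and Lemma~\ref{l:calc}(a) give (b).

For (c), let $b_0\in C_c^\infty(X\setminus\Gamma_E)$ equal $1$ near $\operatorname{supp}b$. For small $\delta$ we have $\|\chi_\delta(H)b_0\|\to0$. Therefore $\|Ss\|\le C\|(H-\lambda_p)s\|$ for sections $s$ supported in $\{b_0=1\}$. It follows that $\|Sb\psi_p\|\le C\|[H,b]\psi_p\|\le C\epsilon\|Sb'\psi_p\|$ whenever $b'=1$ near $\operatorname{supp}b$. Iterate this inequality.
\end{proof}

\subsection{Regular energies and slow observables}\label{s:slow}
Work in a Darboux chart near $x_0\in\Gamma_E$. Restricting $\cH_x$ to the range of its Riesz projection around $E$, in a smooth orthonormal frame, we get a smooth Hermitian matrix $M(x)$. Its eigenvalues are the $\Lambda_\bk(x)$ with $\bk\in\mathcal K_E(x_0)$. By first-order perturbation theory, (R2) at $x$ says that
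\begin{equation}\label{e:mh}
\Pi_x(\partial_v\cH_x)\Pi_x>0\ \text{ on }\operatorname{Ran}\Pi_x\quad\text{for some }v\in T_xX .
\end{equation}
Under (T1) the matrix $M(x)$ is scalar, and under (T2) the $a_m$ are distinct. In both cases these $\Lambda_\bk$ are smooth near $x_0$.

\begin{proof}[Proof of Proposition~\ref{p:sard}]
Openness follows from \eqref{e:mh} and compactness. Countably many of the matrices $M$ cover all pairs $(x,E)$ with $E\in\Sigma_x$. If \eqref{e:mh} fails at $(x,E)$, the linear space $\{\Pi_x(\partial_vM)\Pi_x:v\in T_xX\}$ misses the open cone of positive definite operators on $\operatorname{Ran}\Pi_x$. By separation, there is $\rho=\Pi_x\rho\Pi_x\ge0$ with $\tr\rho=1$ and $\tr(\rho\,\partial_vM)=0$ for all $v$. Then $(x,\sqrt\rho)$ is a critical point, with value $E$, of the smooth function $(x,U)\mapsto\tr(U^*M(x)U)$, where $U$ ranges over the sphere $\tr U^*U=1$. Sard's theorem finishes the proof.
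\end{proof}

Write $\dot A=ip[H,A]$, and call $A\in\cD$ \emph{slow} if $\dot A\in\cD$. Slow operators form a $*$-algebra, and their symbols commute with $\cH_x$. If $A$ is slow and $\psi$ is a unit eigensection with eigenvalue $\lambda$ in a bounded set, then
\begin{equation}\label{e:slow}
p(H-\lambda)A\psi=-i\dot A\psi,\qquad\|A\psi\|+\|p(H-\lambda)A\psi\|\le C .
\end{equation}
For real $f\in C_c^\infty(X)$, the Kostant--Souriau operator is
\[
Q_f=f+\tfrac\epsilon2(\pi_{\xi_f}+\pi_{\xi_f}^*).
\]
By \eqref{e:ccr} and the definition of $\xi_f$, the terms of order $\epsilon$ in $[Q_f,\pi_v]$ cancel, and
\[
ip[Q_f,b]=\xi_fb,\qquad ip[Q_f,\pi_v]=\pi_{[\xi_f,v]}\mod\epsilon\cD_c .
\]
Hence $ip[Q_f,\cdot]$ preserves $\cD$, and $Q_f$ is slow. In a Darboux chart, the map $v\mapsto[\xi_f,v]_x$ on constant fields is infinitesimally symplectic. It thus acts on the Weyl algebra as the commutator with a quadratic element $\mathsf q_x$, and
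\begin{equation}\label{e:Qdot}
\sy_x(\dot Q_f)=-\partial_{\xi_f}\cH_x+[\cH_x,\mathsf q_x].
\end{equation}
The compression of the last term to any eigenspace of $\cH_x$ is zero.

\subsection{Eigenvalues near a regular energy}\label{s:count}
Let $E$ be regular. By \eqref{e:mh}, \eqref{e:Qdot} and compactness, there are finitely many real $\phi_l,b_l\in C_c^\infty(X)$, with $b_l\ge0$, such that $Z=\sum_l\dot Q_{\phi_l}Q_{b_l}$ satisfies $\Pi_x\sy_x(Z)\Pi_x\ge2\Pi_x$. Apply Lemma~\ref{l:window}(b) to $C-\operatorname{Re}Z$ with $C$ large. We can then fix a small $\delta$ such that, for large $p$,
\[
\Theta:=\Theta_{3\delta}\ \text{ has rank }O(p^n),\qquad\Theta(\operatorname{Re}Z)\Theta\ge\Theta .
\]
Let $\psi_i$ be an orthonormal eigenbasis of $\operatorname{Ran}\Theta$, with eigenvalues $\lambda_i$. Given $E_p$ with $|E_p-E|\le\delta/2$, put
\[
w_i=p(\lambda_i-E_p),\qquad A_{ij}=\langle A\psi_j,\psi_i\rangle,\qquad\mathcal W(T)=\sum_i\frac1{T^2+w_i^2}.
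\]
The estimates of this subsection are uniform in $E_p$.

\begin{lem}\label{l:trace}
Let $Q=Q_\phi$, let $A$ be slow, and let $s=T/p$ with $1\le T\le p$. Suppose that $F\in C_c^\infty(E-2\delta,E+2\delta)$ satisfies $|F^{(r)}(\lambda)|\le C_1(s+|\lambda-E_p|)^{-r}$ for $r=0,1,2$. Then
\[
|\Tr F'(H)\dot QA|\le C\Tr|F(H)|+Cp\,\mathcal W(T),
\]
where $C$ depends on $F$ only through $C_1$ and does not depend on $T,p$.
\end{lem}

\begin{proof}
Put $d_i=s+|\lambda_i-E_p|$. Then $p^{-1}\sum_id_i^{-r}\le Cp\mathcal W(T)$ for $r=0,1,2$. If $\lambda_i\in\operatorname{supp}F$ and $A'$ is slow, \eqref{e:slow} gives $\|(1-\Theta)A'\psi_i\|\le C/p$. Therefore, up to errors $O(p\mathcal W(T))$,
\begin{align*}
\Tr\bigl(F(H)\,ip[Q,A]\bigr)&=ip\sum_{i,j}(F(\lambda_i)-F(\lambda_j))Q_{ij}A_{ji},\\
\Tr F'(H)\dot QA&=ip\sum_{i,j}F'(\lambda_i)(\lambda_i-\lambda_j)Q_{ij}A_{ji}.
\end{align*}
We have
\[
|F(\lambda_i)-F(\lambda_j)-F'(\lambda_i)(\lambda_i-\lambda_j)|\le C(\lambda_i-\lambda_j)^2d_i^{-2}.
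\]
This follows from the bound on $F''$ if $|\lambda_i-\lambda_j|\le d_i/2$, and from the bounds on $F,F'$ otherwise. So the two right-hand sides differ by at most $Cp^{-1}\sum_id_i^{-2}\sum_j|\dot Q_{ij}||\dot A_{ji}|\le Cp\mathcal W(T)$. Finally, $ip[Q,A]\in\cD$, so the first trace is $O(\Tr|F(H)|)$.
\end{proof}

\begin{prop}\label{p:count}
For large $p$ and all $T\ge1$,
\[
\mathcal W(T)\le Cp^{n-1}/T,\qquad\#\{i:|w_i|\le T\}\le CTp^{n-1}.
\]
\end{prop}

\begin{proof}
Let $T\le p$, and take $F(\lambda)=\chi(\lambda)\arctan((\lambda-E_p)/s)$ with a cut-off $\chi$ equal to $1$ on $[E-\delta,E+\delta]$. For $\lambda_i$ in this interval, $F'(\lambda_i)=pT/(T^2+w_i^2)$. Outside it, both sides are $O(1)$. Since $\operatorname{Re}Z_{ii}\ge1$, Lemma~\ref{l:trace} gives
\[
pT\,\mathcal W(T)\le\operatorname{Re}\Tr F'(H)Z+Cp^n\le Cp^n+Cp\,\mathcal W(T).
\]
The last term can be absorbed when $T$ exceeds some fixed $T_0\geq1$. For $T\le T_0$ use $\mathcal W(T)\le T_0^2\mathcal W(T_0)$, and for $T\ge p$ use the bound on the rank of $\Theta$. The second inequality follows from the first.
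\end{proof}

\subsection{Eigensections near a tame energy}
Now let $E$ be tame and $E_p\to E$. Over each component satisfying (T1) we identify the coinciding sheets of $Y=Y_E$ and add their measures. This changes neither $\mathcal E_E$ nor $\mathcal R_E$. For $y\in Y$ over $x$, let $\Pi_y=\Pi_x$ on such components. On the other components $y=(x,\bk)$, and we let $\Pi_y$ be the projection on $|\bk\rangle$. We say that $A\in\cD$ has \emph{edge symbol} $u\in C^\infty(Y)$ if
\[
\Pi_x\sy_x(A)\Pi_x=\sum_{y\text{ over }x}u(y)\Pi_y,\qquad x\in\Gamma_E .
\]
Edge symbols multiply when one of the two factors is slow.

\begin{lem}\label{l:quant}
For each $u\in C^\infty(Y)$ there is a slow $A_u$ with edge symbol $u$ such that $\dot A_u$ has edge symbol $\xi u$. If $u$ is the restriction of $f\in C_c^\infty(X,\RR)$, one may take $A_u=Q_f$.
\end{lem}

\begin{proof}
Under (T1), $\Pi_x(\partial_v\cH_x)\Pi_x$ is the scalar $\partial_v\Lambda_\bk$. Under (T2), the vectors $|\bk\rangle$ can locally be chosen smooth in $x$. Differentiating the eigenvalue equation then gives $\langle\bk'|\partial_v\cH_x|\bk\rangle=\delta_{\bk\bk'}\partial_v\Lambda_\bk$ whenever $\Lambda_\bk(x)=\Lambda_{\bk'}(x)$. Since $-\xi_f\Lambda_\bk=\xi_{\Lambda_\bk}f$, the assertion on $Q_f$ follows from \eqref{e:Qdot}.

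By a partition of unity, it remains to treat a real $u$ supported on one sheet $\bk_0$, over a small chart $O$ in which the inequalities of (T2) hold. We first construct slow operators $J_m$ on $O$ with symbols $N_m$.

Declare $\epsilon$ and the $\pi_v$ odd, and functions even. The relations \eqref{e:ccr} respect this parity, and $H$ is even. Take an even second-order $J^0_m$ with symbol $N_m$. Then $[H,J_m^0]=\epsilon C_m$, where $C_m$ is odd and of order at most $3$. On odd polynomials of degree at most $3$, the eigenvalues of $[\cH_x,\cdot]$ are the numbers $2\sum l_ja_j$ with $\sum|l_j|\in\{1,3\}$, and these are non-zero. So there is $J_m^1$ of order at most $3$ with $[\cH_x,\sy_x(J_m^1)]=\sy_x(C_m)$. Then $J_m=J_m^0-\epsilon J_m^1$ is slow. As $\dot J_m$ has order at most $4$, (T2) implies that $\Pi_x\sy_x(\dot J_m)\Pi_x$ is diagonal.

We claim that it is zero. Let $c_m(x,\bk)=\langle\bk|\sy_x(\dot J_m)|\bk\rangle$. Take a polynomial $G$ and a real $b\in C_c^\infty(O)$, and put $A=Q_bG(J_1,\dots,J_n)$, with any ordering of the factors. If $\chi$ is supported near $E$, then $\Tr\chi(H)\dot A=0$. Lemma~\ref{l:calc}(b) and the Leibniz rule give
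\[
\sum_\bk\int_O\chi(\Lambda_\bk)\Bigl(G(\bk)\,\xi_{\Lambda_\bk}b+b\sum_m\partial_mG(\bk)\,c_m(x,\bk)\Bigr)\Omega=0 .
\]
The first term integrates to zero, because $\xi_{\Lambda_\bk}$ preserves $\Omega$ and $\Lambda_\bk$. The function $b$ is arbitrary, and so are the gradients of $G$ at finitely many points. Hence $\chi(\Lambda_\bk)c_m(x,\bk)=0$, which proves the claim.

Now let $b$ extend $u$, and let $G(\bk)=\delta_{\bk\bk_0}$ for the finitely many sheets $\bk$ over $O$. Then $A_u=Q_bG(J_1,\dots,J_n)$ has the required properties.
\end{proof}

\begin{lem}\label{l:egorov}
Let $c_i=c_{p,i}\ge0$ have bounded sum and vanish for $|w_i|>T$, with $T$ fixed. Every subsequence has a further subsequence for which there is a finite $\Phi_t$-invariant measure $\nu'$ on $Y$ such that:

{\rm(a)} $\sum_ic_iA_{ii}\to\int u\,d\nu'$ if $A$ has edge symbol $u$;

{\rm(b)} for slow $A,A'$ with edge symbols $u,u'$, and $h\in C_c(\RR)$,
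\[
\sum_{i,j}c_ih(w_j-w_i)A_{ji}\overline{A'_{ji}}\to\langle h(-i\xi)u,u'\rangle_{L^2(\nu')} .
\]
Here $-i\xi$ is the self-adjoint generator of the flow in $L^2(\nu')$.
\end{lem}

\begin{proof}
By Lemma~\ref{l:window}(b), $|A_{ii}|\le\sup|u|+o(1)$ uniformly for $|w_i|\le T$. By Lemma~\ref{l:quant} and a diagonal argument, the limits in (a) exist along a subsequence and define a bounded functional of $u$. Its norm equals its value at $1$, so it is a positive measure $\nu'$. Since $(\dot A_u)_{ii}=0$, we have $\int\xi u\,d\nu'=0$, so $\nu'$ is invariant.

For large $p$, the sum in (b) equals $\sum_ic_i\langle h(p(H-\lambda_i))A\psi_i,A'\psi_i\rangle$. By uniform approximation, it suffices to find the limit of this expression for $h(\omega)=(\omega-z)^{-1}$ with $z\notin\RR$. Smooth functions form a core for $\xi$ in $C(Y)$. So, given $\eta>0$, there is $u_1\in C^\infty(Y)$ with $\sup|u-(-i\xi-z)u_1|\le\eta$. The edge symbol of $R=A+i\dot A_{u_1}+zA_{u_1}$ is then bounded by $\eta$, and by \eqref{e:slow}
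\[
(p(H-\lambda_i)-z)^{-1}A\psi_i=A_{u_1}\psi_i+(p(H-\lambda_i)-z)^{-1}R\psi_i .
\]
For any fixed $\delta'>0$, the last term has norm at most $|\operatorname{Im}z|^{-1}\|\Theta_{\delta'}R\Theta_{\delta'}\|+C/(p\delta')$. By Lemma~\ref{l:window}(b), its norm is therefore at most $\eta|\operatorname{Im}z|^{-1}+o(1)$. Apply (a) to $A'^*A_{u_1}$ and let $\eta\to0$.
\end{proof}

Use the lemma with $c_i=p^{1-n}h(w_i)$ for a countable dense family of non-negative $h\in C_c(\RR)$, as Proposition~\ref{p:count} permits. From any subsequence we can then extract another one, and obtain a flow-invariant Radon measure $\nu$ on $Y\times\RR$ with $\int(1+w^2)^{-1}d\nu<\infty$, such that
\begin{align}
p^{1-n}\sum_ih(w_i)A_{ii}&\to\int h(w)u(y)\,d\nu,\label{e:nu1}\\
p^{1-n}\sum_{i,j}G(w_i,w_j-w_i)A_{ji}\overline{A'_{ji}}&\to\int\overline{u'}\;G(w,-i\xi)u\,d\nu .\label{e:nu2}
\end{align}
Here $h\in C_c(\RR)$, $G\in C_c^\infty(\RR^2)$, and $A,A'$ are as in the lemma. For a Schwartz function $h(\omega)=\int\check h(t)e^{it\omega}dt$, we have $h(-i\xi)u=\int\check h(t)\,u\circ\Phi_t\,dt$, which is a continuous function.

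Fix $\theta\in C_c^\infty(-1,1)$ with $\theta\ge0$ and $\int\theta=1$, and let $F_0(w)=\int_{-\infty}^w\theta$.

\begin{prop}\label{p:nu}
{\rm(a)} For $u\in C(Y)$,
\[
\lim_{T\to\infty}\int T^{-1}\theta(w/T)u(y)\,d\nu=(2\pi)^{-n}\int_Yu\,d\mu .
\]

{\rm(b)} The restriction $\nu_0$ of $\nu$ to $Y\times\{0\}$ satisfies $\nu_0\le C1_{\mathrm{Per}_E}\,\mu$, where $C$ depends only on the flow.
\end{prop}

\begin{proof}
(a) The masses are bounded in $T$, so we may take $u$ smooth. As $\xi$ has no zeros, $u=\sum_l(\xi\phi_l)u_l$ with $\phi_l\in C_c^\infty(X,\RR)$ and $u_l\in C^\infty(Y)$. Thus $u$ is the edge symbol of $Z'=\sum_l\dot Q_{\phi_l}A_{u_l}$. For a small fixed $s'>0$, apply Lemma~\ref{l:trace} to
\[
F(\lambda)=F_0\bigl(p(\lambda-E_p)/T\bigr)-F_0\bigl((\lambda-E)/s'\bigr).
\]
For large $p$, its hypothesis holds with $C_1$ independent of $T$ and $s'$. By Proposition~\ref{p:count} we obtain $p^{-n}|\Tr F'(H)Z'|\le C(s'+T^{-1})$. Let $p\to\infty$, using \eqref{e:nu1} and Lemma~\ref{l:calc}(b). The integral on the left in (a) is then within $C(s'+T^{-1})$ of
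\[
(2\pi)^{-n}\int_X\tr\Bigl(\frac1{s'}\,\theta\Bigl(\frac{\cH_x-E}{s'}\Bigr)\sy_x(Z')\Bigr)\Omega .
\]
By the coarea formula, this tends to $(2\pi)^{-n}\int u\,d\mu$ as $s'\to0$.

(b) Let $h,\chi\in C_c^\infty(\RR)$ with $\chi=1$ near $0$, and let $A=A_u$, $A'=A_{u'}$. By \eqref{e:slow} and Proposition~\ref{p:count}, for large $R$,
\[
\sum_{i,j}\chi(w_i/R)h(w_j)A_{ji}\overline{A'_{ji}}=\sum_jh(w_j)(AA'^*)_{jj}+O(p^{n-1}R^{-2}).
\]
Apply \eqref{e:nu1} and \eqref{e:nu2}, and then let $R\to\infty$. This gives
\[
\int\Bigl(\int\check h(t)e^{itw}\bigl(u(\Phi_ty)-u(y)\bigr)dt\Bigr)\overline{u'(y)}\,d\nu(y,w)=0 .
\]
Two integrations by parts show that the inner integral is $O((1+w^2)^{-1})$. This justifies the limit and extends the identity to all Schwartz functions $h$.

In other words, the partial Fourier transform $\hat\nu(y,t)=\int e^{itw}\nu(y,dw)$, a distribution on $Y\times\RR$, satisfies $(u\circ\Phi_t-u)\hat\nu=0$ for all smooth $u$. So $\hat\nu$ vanishes where $\Phi_ty\ne y$. Taking for $u$ the time coordinates of flow boxes, we also get $t\hat\nu=0$ for $|t|<t_0$, with some $t_0>0$ smaller than all periods. Hence $\hat\nu=\mu'\otimes\delta_0(t)$ for $|t|<t_0$. For $h(w)=T^{-1}\theta(w/T)$ we have $\check h(t)=\check\theta(Tt)$, which equals $1/2\pi$ at $0$ and is $O(T^{-\infty})$ in Schwartz seminorms away from $0$. Thus (a) gives $\mu'=(2\pi)^{1-n}\mu$.

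For $\tau\geq t_0$, let $O_\tau$ be the open set of points with no period in $(0,\tau]$. Then $\hat\nu=\mu'\otimes\delta_0$ on $O_\tau\times(-\tau,\tau)$. Choose $h\ge0$ with $h(0)=1$ and $\check h\in C_c^\infty(-1,1)$. For $0\le u\in C_c^\infty(O_\tau)$,
\[
\int u\,d\nu_0\le\int h(\tau w)u\,d\nu=\frac{\check h(0)}\tau\int u\,d\mu'.
\]
Take first $\tau=t_0$, for which $O_\tau=Y$, and then $\tau\to\infty$.
\end{proof}

\section{Proofs of the main results}\label{s4}
We write $P=P_p$.

\begin{proof}[Proof of Theorem~\ref{t:var}(a)]
Choose $x_0,\bk,m$ such that $\Lambda_\bk(x_0)\in I$ and $df(x_0)$ does not vanish on the span of $e_{2m-1},e_{2m}$. Choose $r$ such that $\bk'=\bk+r\mathbf 1_m$ satisfies $\Lambda_{\bk'}(x_0)>\beta$. Let $\chi\in C_c(\RR)$ equal $1$ on $[\Lambda_\bk(x_0),\Lambda_{\bk'}(x_0)]$. Let $\chi_0\in C_c(I)$ and $\chi_1\in C_c(\beta,\infty)$ equal $1$ at the left and right ends of this interval, respectively. With $v=\operatorname{grad}f$, put
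\[
W=i\sqrt p\,\chi(H)[H,f]\chi(H)=\chi(H)(\pi_v+\pi_v^*)\chi(H),\quad T=\chi_1(H)W^r\chi_0(H).
\]
Then $\|W\|\le C$. Since $P$ commutes with $H$, we also have $\|[P,W]\|_2\le C\sqrt p\,\|[P,f]\|_2$. For large $p$, $T=-\chi_1(H)[P,W^r]\chi_0(H)$, and therefore $p^{-n}\|T\|_2^2\le Cv_p(f)$.

Lemma~\ref{l:calc}(b) applies to $T$, by uniform approximation of $v$ by smooth fields. By \eqref{e:ladder}, $\langle\bk'|\sy_{x_0}(T)|\bk\rangle$ is a product of $r$ non-zero factors. The symbol is continuous in $x$, so $\lim p^{-n}\|T\|_2^2>0$.
\end{proof}

Suppose from now on that $\alpha,\beta$ are regular. At each endpoint we use the notation of \S\ref{s:count}, with $E_p=\alpha_p$ or $\beta_p$ and $8\delta<\beta-\alpha$. We choose the eigenbases so that $P\psi_i=q_i\psi_i$ with $q_i\in\{0,1\}$. Note that
\begin{equation}\label{e:sides}
|w_i|+|w_j|=|w_i-w_j|\qquad\text{if }q_i\ne q_j .
\end{equation}

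\begin{lem}\label{l:hankel}
Suppose that $A=A\zeta$ for a fixed $\zeta\in C_c^\infty(X)$, that $A$ preserves the domain of $H$, and that $\|As\|+p\|[H,A]s\|\le M\|Ss\|$ on this domain. Then $\|(1-P)AP\|_2^2\le CM^2p^{n-1}$.

Moreover, for $1\le T\le p$, let $A^T$ be the part of $(1-P)AP$ formed, at each of the two endpoints, by the entries $A_{ji}$ with $q_i=1$, $q_j=0$ and $|w_i-w_j|\le T$. Then $A^T$ has rank $O(Tp^{n-1})$, and
\[
\|(1-P)AP-A^T\|_2^2\le CM^2p^{n-1}/T .
\]
\end{lem}

\begin{proof}
Decompose the Hilbert--Schmidt operator $(1-P)AP$ by the spectral measures of $H$ acting on the left and on the right. An occupied and an empty energy that do not both lie in one window $[E-3\delta,E+3\delta]$ are at least $\delta$ apart. By \eqref{e:ell}, such pairs contribute at most $\delta^{-2}\|[H,A]P\|_2^2\le CM^2p^{n-2}$ to the squared norm.

Inside a window, $\sum_j(1+(w_j-w_i)^2)|A_{ji}|^2\le CM^2$ for each $i$. By \eqref{e:sides}, the pairs with $|w_i-w_j|>T$ contribute at most $CM^2\mathcal W(T)$, and the remaining pairs have $|w_i|\le T$. Proposition~\ref{p:count} gives all the assertions, the first one with $T=1$.
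\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:var}(b)]
We need a substitute for $Q_f$ that uses only one derivative of $f$. We may assume that $f$ is supported in a Darboux ball and that $\|f\|_{C^1}\le1$. Choose a gauge with linear connection form, and extend it to $\RR^{2n}$. In the variables $y=x/\epsilon$, the operators $\pi_{\partial_j}$ and $\eta_j=\pi_{\xi_{x_j}}$ have linear Weyl symbols independent of $p$. By \eqref{e:ccr}, the operators $y_j+\eta_j$ commute with all the $\pi_{\partial_k}$.

Let $F$ be the convolution of $f(\epsilon\,\cdot)$ with a fixed mollifier, and let $U$ be the operator with Weyl symbol $F(y+\eta)$. It commutes with the $\pi_{\partial_k}$, and $\|U\|\le C\|f\|_\infty$ by the Calder\'on--Vaillancourt theorem. Conjugating $U$ by $e^{i\omega\cdot x}$ amounts to translating $f$ by a vector of length $O(\epsilon^2|\omega|)$. Fourier inversion therefore gives
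\begin{equation}\label{e:U1}
\|[U,b]\|\le C_b\,\epsilon^2,\qquad b\in C_c^\infty(\RR^{2n}).
\end{equation}
Next, $F(y+\eta)-F(y)=\sum_j\eta_j\int_0^1\partial_jF(y+t\eta)\,dt$. These integrals are $O(\epsilon)$ with all their derivatives, and $|F(y)-f(\epsilon y)|\le C\epsilon$. A second application of the Calder\'on--Vaillancourt theorem gives
\begin{equation}\label{e:U2}
\|(U-f)s\|\le C\epsilon\Bigl(\|s\|+\sum_j\|\pi_{\partial_j}s\|\Bigr).
\end{equation}

Let $A=\zeta U\zeta$, where $\zeta$ is a cut-off in the ball equal to $1$ near $\operatorname{supp}f$. Near $\operatorname{supp}\zeta$, write $H=\sum_{|\gamma|\le2}b_\gamma\pi^\gamma$ with $b_\gamma$ bounded in $C_c^\infty$. Then
\[
[H,A]=\sum_\gamma\zeta[b_\gamma,U]\pi^\gamma\zeta+[H,\zeta]U\zeta+\zeta U[H,\zeta].
\]
Here $[H,\zeta]=\epsilon\sum_{|\gamma|\le1}c_\gamma\pi^\gamma$ with $c_\gamma f=0$. So the last two terms equal $\epsilon\sum c_\gamma(U-f)\pi^\gamma\zeta$ and $\epsilon\sum\zeta(U-f)c_\gamma\pi^\gamma$. By \eqref{e:U1} and \eqref{e:U2}, Lemma~\ref{l:hankel} applies to $A$ with $M\le C$. Also $\|(f-A)P\|_2\le C\epsilon p^{n/2}$, by \eqref{e:U2} and \eqref{e:ell}. Hence $\|\hh_f\|_2^2\le Cp^{n-1}$.
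\end{proof}

The last two proofs use only $|E_p-E|\le\delta/2$. Their bounds are therefore locally uniform in the regular endpoints.

\begin{proof}[Proof of Theorem~\ref{t:var}(c) and (d)]
The functions $v_p^{1/2}$, $\sigma_I$ and $\mathcal R_E^{1/2}$ are seminorms, bounded by $C\|f\|_{C^1}$ on functions supported in a fixed compact set. We may thus assume that $f$ is smooth.

\emph{Step 1: separating the bulk from the edge.} Write $\hh_f=\hh_f^b+\hh_f^e$, where
\[
\hh^b_f=(1-P)(f-Q_f)P,\qquad\hh^e_f=(1-P)Q_fP .
\]
The symbol of $\epsilon^{-1}(Q_f-f)$ is $\hat\xi_f$. The component of $\xi_f$ in the $m$th plane has squared length $(df(e_{2m-1})^2+df(e_{2m})^2)/a_m^2$. By \eqref{e:ladder},
\begin{equation}\label{e:bulk}
\|(1-1_I(\cH_x))\,\hat\xi_f\,1_I(\cH_x)\|_2^2=\tfrac12|df(x)|_I^2 .
\end{equation}
By Lemma~\ref{l:calc}(c), $p^{1-n}\|\hh_f^b\|_2^2$ tends to the first term of \eqref{e:sigma}.

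We have $\|\hh_f^b\|=O(\epsilon)$. Apply Lemma~\ref{l:hankel} to $Q_{f'}$, for any real $f'\in C_c^\infty(X)$. Since $\|Q_{f'}^T\|_1\le C\sqrt T\,p^{n-1}$, the choice $T=\sqrt p$ gives
\begin{equation}\label{e:cross}
\|(\hh_f^b)^*\hh^e_{f'}\|_1\le Cp^{n-1}(\epsilon\,T^{1/2}+T^{-1/2})=o(p^{n-1}).
\end{equation}
Finally, with $Q=Q_f$, we have $p^{1-n}\|\hh_f^e\|_2^2=\mathcal S_\alpha+\mathcal S_\beta+o(1)$, where
\[
\mathcal S_E=p^{1-n}\sum_{i,j}q_i(1-q_j)|Q_{ji}|^2 .
\]
We treat $E=\beta$, so that $q_i=1$ if $w_i<0$ and $q_i=0$ if $w_i>0$. For $E=\alpha$ the signs are reversed.

\emph{Step 2: non-zero frequencies.} Let $0<\eta<1$, and let $\chi\in C_c^\infty((0,\infty),[0,1])$ equal $1$ on $[\eta,1/\eta]$. Put
\[
\mathcal S^\chi=p^{1-n}\sum_{i,j}(q_i-q_j)\chi(w_j-w_i)|Q_{ji}|^2 .
\]
If $w_j>w_i$, then $q_i(1-q_j)=q_i-q_j$. By Lemma~\ref{l:hankel} and \eqref{e:sides},
\begin{equation}\label{e:rest}
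0\le\mathcal S_E-\mathcal S^\chi\le C\eta+\mathcal S^0_\eta,\qquad
\mathcal S^0_\eta:=p^{1-n}\sum_{\substack{|w_i|,|w_j|\le\eta\\ i\ne j}}|Q_{ji}|^2 .
\end{equation}
Let $m_f$ be the spectral measure of $f$ for $-i\xi$ in $L^2(Y,\mu)$. We claim that
\begin{equation}\label{e:Schi}
\mathcal S^\chi\to(2\pi)^{-n}\int\omega\chi(\omega)\,dm_f(\omega).
\end{equation}
It suffices to prove this along subsequences for which $\nu$ exists.

For fixed $T\geq1$ write $q_i=1-F_0(w_i/T)+r_i$. Then $|r_i|\le1$, and $r_i=0$ for $|w_i|>T$. Since $|Q_{ij}|=|Q_{ji}|$, the contribution of the $r_i$ to $\mathcal S^\chi$ is
\[
p^{1-n}\sum_{i,j}r_i\,\tilde\chi(w_j-w_i)|Q_{ji}|^2,\qquad\tilde\chi(\omega)=\chi(\omega)-\chi(-\omega).
\]
Apply Lemma~\ref{l:egorov} to the positive and negative parts of $p^{1-n}r_i$. For any invariant measure $\nu'$, the spectral measure of the real function $f$ in $L^2(\nu')$ is even, while $\tilde\chi$ is odd. So this contribution tends to zero.

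Put $\chi_1(\omega)=\omega\chi(\omega)$. By Taylor's formula and Proposition~\ref{p:count}, the contribution of $F_0$ is
\[
p^{1-n}\sum_{i,j}T^{-1}\theta(w_i/T)\,\chi_1(w_j-w_i)|Q_{ji}|^2+O(T^{-1}).
\]
Let $p\to\infty$ using \eqref{e:nu2}, and then $T\to\infty$ using Proposition~\ref{p:nu}(a) with $u=f\cdot\chi_1(-i\xi)f$. This proves \eqref{e:Schi}.

Since $\int_\RR|e^{i\omega t}-1|^2t^{-2}dt=2\pi|\omega|$, we have $\mathcal E_E(f)=\int|\omega|\,dm_f$. As $m_f$ is even, the limit in \eqref{e:Schi} is at most $\mathcal E_E(f)/(2(2\pi)^n)$, and it tends to this value as $\eta\to0$. The lower bound in (c) follows.

\emph{Step 3: zero frequency.} Pass to a subsequence that realizes $\limsup v_p(f)$ and for which $\nu$ exists at both endpoints. Let $h\in C_c^\infty(\RR,[0,1])$ equal $1$ on $[-2,2]$. Subtracting a constant $c$ from $Q$ does not change $\mathcal S^0_\eta$. So \eqref{e:nu2} gives
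\[
\limsup_p\mathcal S^0_\eta\le\int h(w/\eta)\,(f-c)\;h(-i\xi/\eta)(f-c)\,d\nu .
\]
The integrand is bounded uniformly in $\eta$, and $h(-i\xi/\eta)(f-c)\to\bar f-c$ on $\mathrm{Per}_E$ as $\eta\to0$. By Proposition~\ref{p:nu}(b) and the invariance of $\nu_0$, the integral tends to
\[
\int(\bar f-c)^2d\nu_0\le C\int_{\mathrm{Per}_E}(\bar f-c)^2d\mu .
\]
Together with \eqref{e:rest}, this proves (c).

\emph{Step 4: averaging.} Let $P_p=1_I(H_p)$. Steps 1 and 2 give
\[
v_p(f)\le\sigma_I^2(f)+C\eta+Cp^{1-n}\sum_{E=\alpha,\beta}\#\{i:|\lambda_i-E|\le\eta/p\}+o(1).
\]
The constant $C$ is uniform on $\mathcal C$. The last term tends to zero pointwise, and by (b) it may be taken uniformly bounded. By Lemma~\ref{l:window}(a), the integral of the counting term over $\mathcal C$ is $O(\eta)$. Hence $\iint(v_p-\sigma_I^2)_+\to0$. By (b), (c) and dominated convergence, also $\iint(\sigma_I^2-v_p)_+\to0$.
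\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:clt}]
Combine Theorem~\ref{t:var}(a), which needs no assumption on the endpoints, with Proposition~\ref{p:BE}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:surf}]
By Theorem~\ref{t:var}(b), it suffices to treat smooth $f$. The proposed limit is determined by its moments, so we only need the limits of the coefficients \eqref{e:cum}. Insert $\hh=\hh^b+\hh^e$ in \eqref{e:tele}. The mixed terms tend to zero by \eqref{e:cross}.

\emph{Step 1: the bulk terms.} Since $\xi_{f^r}=rf^{r-1}\xi_f$, Lemma~\ref{l:calc}(c) and \eqref{e:bulk} show that the part of $\Upsilon(f^{m_1},\dots,f^{m_\ell})$ with two factors $\hh^b$ tends to
\[
-\sum_{i<j}m_im_j\cdot\frac1{4\pi}\int_Xf^{m-2}|df|_I^2\,\Omega .
\]
After insertion in \eqref{e:cum}, the numbers $\sum_{i<j}m_im_j$ add up to the coefficient of $t^m$ in
\[
\sum_{\ell\ge2}\frac{(-1)^{\ell-1}}\ell\binom\ell2(te^t)^2(e^t-1)^{\ell-2}=-\frac{t^2}2 .
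\]
So the bulk contributes $\frac1{8\pi}\int|df|_I^2\,\Omega$ to $\lim c_2$, and nothing for $m\ge3$.

\emph{Step 2: a limit operator at each endpoint.} Again we treat $E=\beta$; for $\alpha$ one reverses the signs of the $w_i$ and the direction of the flow. Order the $\psi_i$ by increasing $|w_i|$. Pass to a subsequence along which $\nu$ exists and, for all $i,j$, the numbers $q_i$, $w_i\in[-\infty,\infty]$ and $b_{ij}$, $b\in C_c^\infty(X)$, converge. Keep the indices for which $w_i$ has a finite limit, and let $\mathcal L$ be the corresponding $\ell^2$ space. The limits define diagonal operators $P_\infty$ and $D$, and bounded operators $\rho(b)$, on $\mathcal L$. By Proposition~\ref{p:count}, $D$ has discrete spectrum.

For a kept index $j$, \eqref{e:slow} and $\|(b-Q_b)\psi_j\|=O(\epsilon)$ give
\begin{equation}\label{e:tight}
\lim_{T\to\infty}\limsup_p\|1_{\{p|H-E_p|>T\}}\,b\psi_j\|=0 .
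\end{equation}
Hence $\rho$ is a $*$-representation. By Lemma~\ref{l:window}(b), it factors through a unital representation of $C(\Gamma_E)$. By Lemma~\ref{l:quant}, $i[D,\rho(u)]=\rho(\xi u)$ as matrices, for smooth $u$.

Let $\gamma$ be an orbit, with period $\tau$ and time parameter $t$. The projection $\rho(1_\gamma)$ commutes with $D$. On its range, $\rho(e^{2\pi it/\tau}1_\gamma)$ is a unitary that raises the eigenvalues of $D$ by $2\pi/\tau$. This range is therefore $L^2(\gamma)\otimes\mathbb C^r$, where $\mathbb C^r$ is its spectral subspace for $D\in[0,2\pi/\tau)$. The eigenvalues of $D$ on it have mean density $r\tau/2\pi$. By Proposition~\ref{p:nu}(a), this density equals $\mu(\gamma)/2\pi=\tau/2\pi$. Hence $r=1$, and
\[
\mathcal L=\bigoplus_\gamma L^2(\gamma),\qquad D=\bigoplus_\gamma(-i\partial_t+w_\gamma),\quad0\le w_\gamma<2\pi/\tau_\gamma,
\]
with $\rho$ acting by multiplication.

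We have $1_{\{D<0\}}\le P_\infty\le1_{\{D\le0\}}$. Thus $P_\infty=P_-+K$, where $P_-$ projects on the negative Fourier modes and $K$ is an orthogonal projection in the space of locally constant functions. In the basis of normalized indicators of the orbits, $K$ is the kernel of a determinantal process $\mathbf n^E$.

By Lemma~\ref{l:hankel} and \eqref{e:tight}, the terms of \eqref{e:tele} with two factors $\hh^e$ converge to the sum, over the two endpoints, of the same traces formed with $P_\infty$ and $\rho(f)$. Let $\TT_u=P_\infty uP_\infty$, acting on $\operatorname{Ran}P_\infty$. Reading \eqref{e:tele} and \eqref{e:cum} backwards, we see that $E$ contributes
\[
\Psi_E(t)=\Tr\bigl(\log\TT_{e^{tf}}-t\TT_f\bigr)
\]
to $\sum_m(\lim c_m)t^m$, for small $t$.

\emph{Step 3: evaluation of $\Psi_E$.} For bounded operators with trace class commutator, $\det(e^{A}e^{A'}e^{-A-A'})=\exp\frac12\Tr[A,A']$; see \cite{Ehr}. By induction,
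\begin{equation}\label{e:pincus}
\det(e^{A_1}\cdots e^{A_k})=\exp\Tr\Bigl(\sum_jA_j+\frac12\sum_{i<j}[A_i,A_j]\Bigr)
\end{equation}
if $\sum A_j$ and all the commutators are of trace class. In particular $e^{\Psi_E(t)}=\det(\TT_{e^{tf}}e^{-t\TT_f})$.

On $\Gamma_E$, split $f=f_++\bar f+f_-$ into positive, zero and negative modes. Multiplication by $f_-$ preserves $\operatorname{Ran}P_\infty$, and $f_+$ is its adjoint. Therefore
\[
\TT_{e^{tf}}=e^{t\TT_{f_+}}\,\TT_{e^{t\bar f}}\,e^{t\TT_{f_-}} .
\]
Apply \eqref{e:pincus} to $t\TT_{f_+}$, $\log\TT_{e^{t\bar f}}$, $t\TT_{f_-}$, $-t\TT_f$. Their sum vanishes on $\operatorname{Ran}P_-$, and its trace is
\[
\log\det\bigl(1+K(e^{t\bar f}-1)K\bigr)-t\tr K\bar f=\log\mathbb E\exp\Bigl(t\sum_\gamma\bar f_\gamma(\mathbf n^E_\gamma-\mathbb E\mathbf n^E_\gamma)\Bigr).
\]
Traces of commutators are not affected by finite rank perturbations, so we may compute them with $K=0$. In terms of the Fourier coefficients $\hat f_{\gamma,j}$ of $f$ on $\gamma$, their contribution is
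\[
\frac{t^2}2\|(1-P_-)f_+P_-\|_2^2=\frac{t^2}2\sum_\gamma\sum_{j\ge1}j|\hat f_{\gamma,j}|^2=\frac{t^2}2\cdot\frac{\mathcal E_E(f)}{4\pi}.
\]
Adding the bulk and the two endpoints, we obtain the cumulants of the stated limit.

\emph{Step 4: the Gaussian cases.} The sum $\sum_\gamma\mathbf n^E_\gamma=\operatorname{rank}K$ is deterministic, which gives (i).

Near a regular energy there are $O(p)$ eigenvalues. By the Borel--Cantelli lemma, almost every regular $E$ is at distance at least $p^{-3}$ from the spectrum of $H_p$ for all large $p$. For such $E$ and $P_p=1_I(H_p)$, we have $|\lambda_i-\lambda_j|\ge p^{-3}$ whenever $q_i\ne q_j$. Let $b\in C_c^\infty(X,\RR)$ equal $1$ near $\gamma$ and $0$ near the other orbits in $\Gamma_E$. The coefficients of $\dot Q_b$ vanish near $\Gamma_E$. So Lemma~\ref{l:window}(c) gives, for kept indices with $q_i\ne q_j$,
\[
|(Q_b)_{ij}|=\frac{|(\dot Q_b)_{ij}|}{p|\lambda_i-\lambda_j|}=O(p^{-\infty}).
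\]
Thus $P_\infty$ commutes with every $\rho(1_\gamma)$. Hence $K$ is diagonal and $\mathbf n^E$ is deterministic, which gives (ii).
\end{proof}

\section{Some remarks on the formula \eqref{e:sigma}}\label{s5}
Let $\mathcal K=\{\bk:\Lambda_\bk(x)\in I\}$. Expanding the square in the definition of $\kappa_m$ gives
\[
\kappa_m=\sum_{\bk\in\mathcal K}(2k_m+1)-2\sum_{\bk,\,\bk+\mathbf 1_m\in\mathcal K}(k_m+1).
\]
This is the coefficient found in \cite{Kor26}. There it is constant, whereas here it jumps across the edges.

Suppose that $X$ is compact and $a_1=\dots=a_n=1$. The levels are then $2N+n+V$, with multiplicities $\binom{N+n-1}{n-1}$. Let $\alpha<\min\Sigma$, and suppose that all the numbers $\beta_N=\beta-2N-n$ are regular values of $V$. Then both endpoints are tame. If $\mathcal K=\{|\bk|\le N\}$, then $\kappa_m=\sum_{|\bk|=N}(k_m+1)=\binom{N+n}n=|\mathcal K|$. Therefore
\[
\sigma_I^2(f)=\frac1{2(2\pi)^n}\sum_{N\ge0}\binom{N+n-1}{n-1}\Bigl(\int_{V<\beta_N}|df|^2\,\Omega+\int_{V=\beta_N}\bigl|\,|i\xi_V|^{1/2}f\bigr|^2\frac{\Omega}{dV}\Bigr).
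\]
For $n=1$, a single level with a connected edge contributes $\frac1{4\pi}\int|df|^2\,\Omega+\frac12\sum_j|j||\hat f_j|^2$, which has the form of the variance in \cite{RV}.

For $n=2$, condition (T2) says that $a_2/a_1\notin\{1,2,3\}$. If $X$ is compact and $a_2>3a_1$ everywhere, almost every energy is thus tame. This includes edges that cross, for example those of $\Lambda_{(4,0)}$ and $\Lambda_{(0,1)}$ along $\{a_2=4a_1\}$. At a crossing with $a_2=2a_1$, the construction of $J_m$ in Lemma~\ref{l:quant} breaks down. We expect Landau--Zener transitions between the sheets to change the edge term there, but we do not prove this.

Finally, the term $\mathcal R_E(f)$ cannot be dropped from Theorem~\ref{t:var}(c). Take the round unit sphere with constant field $a$ and $V=cz^2$, where $z$ is the height and $0<c<2a$. Let $\alpha<a<\beta<a+c$. Then $\Gamma_\beta$ consists of two parallels $\gamma_1,\gamma_2$. They are exchanged by a half-turn, which lifts to a unitary commuting with $H_p$. Use a joint eigenbasis of these two operators, ordered by energy. In Step~2 of the last proof, all diagonal entries of $\rho(1_{\gamma_1})$ then equal $\frac12$. So every eigenvalue of $D$ is double, since a simple one would have its eigenvector in a single $L^2(\gamma)$.

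Consequently, the closer consecutive pair among the first three eigenvalues above $\beta$ has spacing $o(1/p)$. Let $P_p$ project on the basis vectors up to the first member of this pair, and let $\beta_p$ be its eigenvalue. Then $K$ has rank one and diagonal entries $\frac12$. The centered statistic converges in distribution to $G\pm\frac12(\bar f_{\gamma_1}-\bar f_{\gamma_2})$, with an independent fair sign, and
\[
\mathbb V[\cN_p[f]]\to\sigma_I^2(f)+\tfrac14(\bar f_{\gamma_1}-\bar f_{\gamma_2})^2 .
\]

\end{document}
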